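# On the random basins of fraudulent stochastic algorithms: lakes of Wada

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fraudulent algorithm is a diffusion on a compact manifold of dimension $m\geqslant2$ which converges a.s. to a global minimum of a Morse function when its parameter $\beta$ exceeds $m/2-1$. We freeze the noise and ask which initial points lead to which minimum. For every $\beta>m/2-1$, the resulting random basins are shown to be open cells, on which the convergence is locally uniform and exponential. Almost surely they all have the same boundary. With three global minima or more, they are thus lakes of Wada, and the dimension of their common boundary is strictly between $m-1$ and $m$. As a consequence, a single realization of the noise finds all the global minima from the points of a path joining two of them.

**Keywords:** Global optimization, fraudulent algorithms, stochastic flows, random basins of attraction, lakes of Wada, Hausdorff dimension.

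**MSC2020:** primary: 60J60, secondary: 37H15, 58J65, 90C26, 28A80.

## 1 Introduction

Following Miclo [13], a minimization algorithm is said to be **fraudulent** when it uses the minimal value of the objective function. The known convergence results for the diffusion of [13] fix the initial point and let the noise vary. Here we fix the noise and let the initial point vary. There are three reasons to do so:

- The algorithm generates a flow of homeomorphisms of a closed manifold, so it cannot converge uniformly. Local minima and saddles no longer hold the trajectories, and one may wonder where the topological obstruction has gone.
- One motivation of [13] is to discover new global minima from known ones. We will see that a single noise realization can discover all of them.
- The diffusion is a toy model for stochastic gradient descent. Freezing the noise amounts to fixing the random seed, and the geometry of the basins then governs the reproducibility of the output, see Ly and Gong [11].

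Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $m\geqslant 2$, with distance $d$ and open balls $D(x,r)$. Let $U$ be a smooth function with $\min_MU=0$. We assume that its Hessian $A_y$ is positive definite at every point $y$ of $\mathcal U:=\{U=0\}$, so that $\mathcal U$ has a finite cardinality $N$. Fix smooth vector fields $V_1,\dots,V_l$ such that $\sum_iV_i^2=\Delta$. One can take the coordinate fields on a flat torus, and in general the gradients of the coordinates of an isometric embedding. Given an $l$-dimensional Brownian motion $B$, with filtration $(\mathcal F_t)_{t\geqslant0}$, consider the Stratonovich equation

$$dX(t)=-\left(\beta+\tfrac12\right)\nabla U(X(t))\,dt+\sqrt{2U(X(t))}\sum_{i=1}^lV_i(X(t))\circ dB_i(t).\tag{1}$$

Its generator is the operator of [13],

$$L_\beta:=U\Delta\cdot-\beta\langle\nabla U,\nabla\cdot\rangle .$$

The solutions of (1) form a flow of homeomorphisms $(\varphi_t)_{t\geqslant0}$ of $M$ which fix the points of $\mathcal U$, see the appendix. We are interested in the random sets

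$$\mathcal B(y):=\Big\{x\in M:\lim_{t\to+\infty}\varphi_t(x)=y\Big\}\quad(y\in\mathcal U),\qquad\mathcal J:=M\setminus\bigcup_{y\in\mathcal U}\mathcal B(y).$$

Set $\beta_0:=m/2-1$. For a positive definite matrix $A$ with eigenvalues $\lambda_1\leqslant\dots\leqslant\lambda_m$, write $\Psi(z):=\langle Az,z\rangle$ and

$$\gamma(A):=(\beta-\beta_0)\frac{\int_{\mathbb S}\Psi^{-\beta}}{\int_{\mathbb S}\Psi^{-1-\beta}},$$

where the unit sphere $\mathbb S$ of $\mathbb R^m$ is endowed with its uniform probability.

Miclo [13] showed that $\mathbb P[x\in\mathcal J]=0$ for each given $x$, when $\beta$ exceeds a constant depending on the Hessians. Benaïm and Miclo [2, Theorem 3] extended this to all $\beta>\beta_0$, with the exponential rate $\gamma(A_y)$. They also proved that $X$ is positive recurrent on $M\setminus\mathcal U$ for $\beta<\beta_0$, in which case the basins have a.s. zero volume by Fubini's theorem. From now on we assume

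$$\beta>\beta_0.\tag{2}$$

These results do not say whether a basin has an interior point. To state ours, define

$$\kappa_j(A):=\frac1j\Big(\beta\sum_{i=1}^j\lambda_i-\frac{m-j}2\lambda_j\Big),\qquad\kappa(A):=\min\{\gamma(A),\kappa_2(A),\dots,\kappa_m(A)\}.$$

For $j\geqslant2$ we have $\kappa_j(A)\geqslant\lambda_1(\beta-\beta_0/2)$, and hence $\kappa(A)\geqslant\lambda_1(\beta-\beta_0)>0$.

**Theorem 1** *Under (2), the following holds a.s. For every $y\in\mathcal U$, the basin $\mathcal B(y)$ is open and homeomorphic to $\mathbb R^m$, and for every compact set $K\subset\mathcal B(y)$,*

$$\limsup_{t\to+\infty}\frac1t\ln\sup_{x\in K}d(\varphi_t(x),y)\leqslant-\kappa(A_y).$$

*The set $\mathcal J$ is non-empty, compact, connected and of zero volume.*

So locally uniform convergence has the same critical value $\beta_0$ as the convergence of a single trajectory. In several cases even the rate is unchanged. Indeed $\kappa(A)=\gamma(A)$ as soon as $\lambda_m(\beta-\beta_0)\leqslant\lambda_1(\beta-\beta_0/2)$, which covers scalar matrices and, for $m\geqslant3$, all $\beta$ close to $\beta_0$. For $m=2$ the equality always holds, because $\int\Psi^{-\beta}\leqslant\int\Psi\int\Psi^{-1-\beta}$.

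The next result describes how the basins fit together.

**Theorem 2** *Assume (2) and let $S\subset M$ be a deterministic compact set. Almost surely, if $S$ meets $\mathcal J$, then it meets every basin. Furthermore, a.s.*

$$\forall\ y\in\mathcal U,\qquad\partial\mathcal B(y)=\mathcal J.$$

Three or more disjoint connected open sets with the same boundary are called **lakes of Wada**. The algorithm thus produces such lakes for every $U$ with $N\geqslant 3$.

**Corollary 3** *Assume (2) and let $S\subset M$ be deterministic, compact and connected. Almost surely, either all the points of $S$ converge to the same global minimum, or every global minimum is the limit of some point of $S$. The latter holds a.s. if $S$ contains two global minima, or if the inclusion of $S$ in $M$ is not homotopic to a constant.*

On a torus, for instance, one non-contractible loop of initial points and one noise realization yield all the global minima.

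Finally, the common boundary is a fractal. Denote by $\dim_H$ and $\overline{\dim}_B$ the Hausdorff and upper box dimensions.

**Theorem 4** *Under (2), there are constants $\alpha,C>0$ such that*

$$\forall\ x\in M,\ \forall\ \epsilon>0,\qquad\mathbb P[d(x,\mathcal J)\leqslant\epsilon]\leqslant C\epsilon^\alpha,\tag{3}$$

*and a.s. $\overline{\dim}_B\,\mathcal J\leqslant m-\alpha$. If $N\geqslant3$, there is also a constant $\alpha'>0$ such that a.s., for every open set $O$ meeting $\mathcal J$,*

$$\dim_H(\mathcal J\cap O)\geqslant m-1+\alpha'.$$

By (3), two runs which share their noise and start at distance $\epsilon$ select different minima with probability $O(\epsilon^\alpha)$. We do not determine the exact dimension of $\mathcal J$, and we do not treat the case $\beta=\beta_0$.

Theorem 2 is a stochastic counterpart of the fact that every attracting basin of a rational map is bounded by the whole Julia set [14, Section 4]. Lévy's zero-one law will play the part of Montel's theorem. Wada basins of smooth deterministic systems were studied by Kennedy and Yorke [8]. Pathwise basins of random systems have been investigated for interval homeomorphisms by Alsedà and Misiurewicz [1], see also Scheutzow and Wilke-Berenguer [17] for related questions on random attractors. The exponent in (3) is a lower bound on the uncertainty exponent of Grebogi, McDonald, Ott and Yorke [6]. We know of no earlier result on the geometry of the basins of (1).

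The main difficulty is the openness in Theorem 1. Since $\sqrt U$ is not differentiable on $\mathcal U$, the stable manifold theorem (see Scheutzow and Vorkastner [16]) does not apply, and the tangent flow at a minimum is homogeneous but non-linear. The usual way to control a whole ball is chaining, as in Dimitroff and Scheutzow [4], but it asks for a stronger drift than a single point does, see Remark 8. We use instead the observation that under (2), volumes of all dimensions $j\geqslant2$ are contracted in mean by the tangent flow. Contraction properties of this type were exploited for topological purposes by Elworthy and Rosenberg [5]. We combine it with a covering argument modelled on the proof of Ruelle's inequality [15].

The paper is organized as follows. Section 2 deals with the tangent flow. In Section 3 we return to $M$ and prove the above statements. An appendix gathers the facts we need about stochastic flows. The letters $c,C$ stand for positive constants which may change from line to line.

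## 2 Proof of a homogeneous version of Theorem 1

Fix a positive definite matrix $A$ and drop it from the notations $\gamma,\kappa,\kappa_j$. Let $W$ be an $m$-dimensional Brownian motion and let $(\psi_t)_{t\geqslant0}$ be the flow on $\mathbb R^m$ of

$$dZ(t)=-\beta AZ(t)\,dt+\sqrt{\Psi(Z(t))}\,dW(t).\tag{4}$$

It satisfies $\psi_t(\rho z)=\rho\psi_t(z)$ for $\rho\geqslant0$. For $u\in\mathbb S$ write

$$\psi_t(u)=r_t(u)\theta_t(u),\qquad r_t(u)>0,\quad\theta_t(u)\in\mathbb S,\qquad R_t:=\max_{\mathbb S}r_t.$$

Our goal in this section is:

**Proposition 5** *Under (2), as the integer $n$ goes to infinity, $n^{-1}\ln R_n$ converges a.s. and in $L^1$ to a constant $\Lambda\in[-\gamma,-\kappa]$.*

Here is the idea. Cut time into long blocks. By subadditivity, a direction achieving $R_n$ is nearly the least contracted one during most of the blocks. If $\Lambda>-\kappa$, such a slow contraction is exponentially unlikely for a given direction. It could still occur for some direction, if the flow on $\mathbb S$ separated enough orbits. But separating orbits at a slowly decreasing radius requires large volumes of some dimension $j\geqslant2$, and these are small in mean.

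We start with some preliminaries, the polar decomposition being that of [2, Section 3]. By Itô's formula, $(\theta_t(u),\ln r_t(u))$ solves an equation whose coefficients are smooth functions of its first component. So $\theta_t$ and $\ln r_t$ are smooth on $\mathbb S$, and their $\mathcal C^2$ norms have moments of all orders. The generator of $\theta$ is $\frac12\Psi^{1+\beta}\mathrm{div}(\Psi^{-\beta}\nabla\cdot)$, whose invariant probability is proportional to $\Psi^{-1-\beta}$, and

$$d\ln r_t=-(\beta-\beta_0)\Psi(\theta_t)\,dt+\sqrt{\Psi(\theta_t)}\,\langle\theta_t,dW(t)\rangle.\tag{5}$$

The function $(\beta-\beta_0)\Psi-\gamma$ is centered for this probability, so the corresponding Poisson equation has a smooth solution on $\mathbb S$. Hence $\ln r_t(u)+\gamma t$ is the sum of a uniformly bounded term and of a continuous martingale whose bracket is at most $Ct$. The exponential martingale inequality gives, for each $a<\gamma$, constants such that

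$$\forall\ u\in\mathbb S,\ \forall\ t\geqslant0,\qquad\mathbb P[r_t(u)\geqslant e^{-at}]\leqslant Ce^{-ct}.\tag{6}$$

The following estimate is the key to the paper.

**Lemma 6** *For $2\leqslant j\leqslant m$, $u\in\mathbb S$ and orthonormal vectors $v_1,\dots,v_j$ of $\mathbb R^m$, let*

$$\xi_t:=\|d\psi_t(u)v_1\wedge\dots\wedge d\psi_t(u)v_j\|.$$

*Then $\mathbb E[\xi_t]\leqslant e^{-j\kappa_jt}$ and $\mathbb E[\xi_t^2]\leqslant e^{Ct}$.*

**Proof**

Set $Z:=\psi_t(u)$ and $\nu:=AZ/\sqrt{\Psi(Z)}$, which is a bounded process. The $m\times j$ matrix $Y$ with columns $d\psi_t(u)v_i$ has rank $j$ and solves

$$dY=-\beta AY\,dt+dW\,\nu^{\mathsf T}Y.$$

Its Gram matrix $G:=Y^{\mathsf T}Y$ thus satisfies

$$dG=Y^{\mathsf T}\big(-2\beta A\,dt+m\,\nu\nu^{\mathsf T}dt+dW\,\nu^{\mathsf T}+\nu\,dW^{\mathsf T}\big)Y.$$

Let $P:=YG^{-1}Y^{\mathsf T}$ be the orthogonal projection on the range of $Y$. We compute

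$$\begin{aligned}\mathrm{tr}(G^{-1}dG)&=\big(-2\beta\,\mathrm{tr}(PA)+m\|P\nu\|^2\big)dt+2\langle P\nu,dW\rangle,\\ \mathrm{tr}(G^{-1}dG\,G^{-1}dG)&=2(j+1)\|P\nu\|^2dt.\end{aligned}$$

Since $\xi=\sqrt{\det G}$, Itô's formula yields

$$d\ln\xi_t=\Big(-\beta\,\mathrm{tr}(PA)+\frac{m-j-1}2\|P\nu\|^2\Big)dt+\langle P\nu,dW\rangle .$$

The coefficients are bounded, which proves the second estimate. Moreover $\xi_t$ is the product of an exponential martingale and of

$$\exp\int_0^t\Big(-\beta\,\mathrm{tr}(PA)+\frac{m-j}2\|P\nu\|^2\Big)ds.\tag{7}$$

Let $\mu_1\leqslant\dots\leqslant\mu_j$ be the eigenvalues of the restriction of the quadratic form $\Psi$ to the range of $P$. By the min-max principle, $\mu_i\geqslant\lambda_i$. For a unit vector $e$ of this range, the Cauchy–Schwarz inequality for $\Psi$ gives $\langle\nu,e\rangle^2\leqslant\Psi(e)\leqslant\mu_j$, so $\|P\nu\|^2\leqslant\mu_j$. The integrand in (7) is therefore at most

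$$-\beta\sum_{i<j}\mu_i-\Big(\beta-\frac{m-j}2\Big)\mu_j.$$

As $j\geqslant2$, we have $\beta>\beta_0\geqslant(m-j)/2\geqslant0$. We can then replace each $\mu_i$ by $\lambda_i$, which gives the upper bound $-j\kappa_j$. ■

Let $s_1\geqslant\dots\geqslant s_{m-1}$ be the singular values of $d\theta_t(u)$. The separation of the orbits near $u$ is measured by

$$\Gamma_t(u):=\prod_{i=1}^{m-1}\max(1,s_i).$$

**Lemma 7** *For any real number $a<\kappa$, there are $c,C>0$ such that for all $u\in\mathbb S$ and $t\geqslant0$,*

$$\mathbb E[\Gamma_t(u)]\leqslant Ce^{Ct},\qquad\mathbb E\big[\Gamma_t(u)\mathbf 1_{\{r_t(u)\geqslant e^{-at}\}}\big]\leqslant Ce^{-ct}.$$

**Proof**

By homogeneity, $d\psi_t(u)u=r_t(u)\theta_t(u)$. For $v\perp u$, the vector $r_t(u)\,d\theta_t(u)v$ is the component of $d\psi_t(u)v$ orthogonal to $\theta_t(u)$. So for $v_1,\dots,v_k\perp u$,

$$\|d\theta_t(u)v_1\wedge\dots\wedge d\theta_t(u)v_k\|=\frac{\|d\psi_t(u)u\wedge d\psi_t(u)v_1\wedge\dots\wedge d\psi_t(u)v_k\|}{r_t(u)^{k+1}}.$$

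Now $\Gamma_t(u)$ is the largest of the operator norms of the exterior powers of $d\theta_t(u)$, of orders $0$ to $m-1$. It follows that

$$\Gamma_t(u)\leqslant1+\sum_I\frac{\xi_t^I}{r_t(u)^{|I|+1}}.$$

Here $I$ runs over the non-empty subsets of an orthonormal basis of $u^\perp$, and $\xi^I$ is the volume of Lemma 6 associated to $\{u\}\cup I$.

The first bound follows from the Cauchy–Schwarz inequality, since the coefficients of (5) are bounded. For the second one, the term $1$ is handled by (6). By Lemma 6, the term indexed by $I$ contributes at most $e^{-j(\kappa_j-a)t}$, with $j=|I|+1\geqslant2$. ■

**Proof of Proposition 5**

By homogeneity, $(\ln R_n)_n$ is an integrable subadditive process over the ergodic shift of $W$. Moreover $\mathbb E[\ln R_n]\geqslant\mathbb E[\ln r_n(u)]\geqslant-\gamma n-C$. Kingman's theorem [9] gives the convergence to a constant $\Lambda\geqslant-\gamma$.

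Suppose that $\Lambda>-\kappa$, and choose $\epsilon>0$ such that $a:=2\epsilon-\Lambda<\kappa$. Let $T\geqslant1/\epsilon$ be an integer, to be fixed below. For $i\geqslant0$, let $(r^{(i)},\theta^{(i)},R^{(i)})$ be the copy of $(r_T,\theta_T,R_T)$ associated to the time interval $[iT,(i+1)T]$. These triples are independent.

*Step 1: a random graph.* Let $\Sigma$ be a maximal $\delta$-separated subset of $\mathbb S$ for the Euclidean distance. For $u,u'\in\Sigma$, draw an *arrow* $u\to u'$ at stage $i$ if there is $v\in\mathbb S$ with

$$\|v-u\|\leqslant\delta\quad\text{and}\quad\|\theta^{(i)}(v)-u'\|\leqslant\delta .$$

Call the arrow *slow* if $v$ can be chosen so that in addition $r^{(i)}(v)\geqslant e^{(\Lambda-\epsilon)T}$. We claim that there are $c_1,C_1>0$, not depending on $T$, such that for $\delta$ small enough in terms of $T$, at each stage and for each $u\in\Sigma$,

$$\mathbb E[\#\text{arrows from }u]\leqslant C_1e^{C_1T},\qquad\mathbb E[\#\text{slow arrows from }u]\leqslant C_1e^{-c_1T}.\tag{8}$$

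It is enough to consider stage $0$. There is a random variable $Q$, with moments of all orders, such that $\theta_T$ and $\ln r_T$ are $Q$-Lipschitz and such that the first order Taylor remainder of $\theta_T$ between any $u,v\in\mathbb S$ is at most $Q\|v-u\|^2$.

On $\{Q\delta\leqslant1\}$, the targets of the arrows from $u$ lie within distance $2\delta$ of an $(m-1)$-dimensional ellipsoid with semi-axes $\delta s_1,\dots,\delta s_{m-1}$. The balls of $\mathbb R^m$ of radius $\delta/2$ around these targets are disjoint. Comparing volumes, their number is at most $C_m\Gamma_T(u)$, where $C_m$ depends only on $m$. On the same event, the existence of a slow arrow from $u$ implies $r_T(u)\geqslant e^{(\Lambda-\epsilon)T-1}\geqslant e^{-aT}$.

On $\{Q\delta>1\}$, the targets are within distance $(Q+1)\delta$ of $\theta_T(u)$, so there are at most $C_m(1+Q)^m$ of them. The expectation $\mathbb E[(1+Q)^m\mathbf 1_{\{Q\delta>1\}}]$ goes to zero with $\delta$. Thus (8) follows from Lemma 7.

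*Step 2: long slow paths are unlikely.* Set $\eta:=c_1/(2c_1+2C_1)$, so that $C_1\eta-c_1(1-\eta)=-c_1/2$. Fix $T$ so large that

$$2C_1e^{-c_1T/2}<1\qquad\text{and}\qquad e_T:=\mathbb E\big[|T^{-1}\ln R_T-\Lambda|\big]<\epsilon\eta,$$

and then fix $\delta$ as in Step 1. Let $E_n$ be the event that there is a path $u_0\to u_1\to\dots\to u_n$, through the stages $0,\dots,n-1$, with at least $(1-\eta)n$ slow arrows. Summing over the possible sets of slow stages, and using (8) and the independence of the stages, we get

$$\mathbb P[E_n]\leqslant\#\Sigma\cdot\big(2C_1e^{-c_1T/2}\big)^n\underset{n\to\infty}{\longrightarrow}0.\tag{9}$$

*Step 3: long slow paths exist.* Given $n$, let $v_0$ maximize $r_{nT}$. Define $v_{i+1}:=\theta^{(i)}(v_i)$ and $\ell_i:=T^{-1}\ln r^{(i)}(v_i)-\Lambda$. By Kingman's theorem and the law of large numbers, we have a.s.

$$\sum_{i<n}\ell_i=\frac{\ln R_{nT}}T-n\Lambda=o(n),\qquad\sum_{i<n}(\ell_i)_+\leqslant\sum_{i<n}\Big|\frac{\ln R^{(i)}}T-\Lambda\Big|=ne_T+o(n).$$

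Hence $\sum_{i<n}(\ell_i)_-\leqslant ne_T+o(n)$. For large $n$, at most $\eta n$ indices $i<n$ can therefore satisfy $\ell_i<-\epsilon$. Choosing $u_i\in\Sigma$ within distance $\delta$ of $v_i$, we see that a.s. $E_n$ occurs for all large $n$. This contradicts (9). ■

**Remark 8** By (5), $(r_t(u)^{2(\beta-\beta_0)})_{t\geqslant0}$ is a martingale, so no moment of order $2(\beta-\beta_0)$ or more decays. A direct application of Kolmogorov's criterion on $\mathbb S$ needs the decay of a moment of order larger than $m-1$. It can therefore succeed only for $\beta>m-3/2$. □

## 3 Back to the manifold

We first transfer Proposition 5 to $M$ and end the proof of Theorem 1. Next we prove Theorem 2, and then the two halves of Theorem 4. The flow of (1) between the times $s$ and $t$ is denoted $\varphi_{s,t}$.

### 3.1 Proof of Theorem 1

For $y\in\mathcal U$ and $\rho>0$, set

$$\varrho_t(y,\rho):=\sup\{d(\varphi_t(x),y):x\in\overline D(y,\rho)\}.$$

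Let $R_t^y$ be the variable $R_t$ of Section 2 on the tangent space $T_yM$, with $A=A_y$ and $W=\sum_iV_i(y)B_i$. The following lemma is proved in the appendix.

**Lemma 9** *For any $T>0$, as $\rho\to0_+$, the ratio $\varrho_T(y,\rho)/\rho$ converges in $L^1$ to $R_T^y$, and $\mathbb E[\sup_{t\leqslant T}\varrho_t(y,\rho)]/\rho$ remains bounded.*

Fix $\varepsilon\in(0,1)$ and write $a_y:=(1-\varepsilon)\kappa(A_y)$. By Proposition 5, there is an integer $T$ with $\mathbb E[\ln R_T^y]<-a_yT$ for all $y\in\mathcal U$. Differentiating at $p=0$, we find $p\in(0,1]$ with $\mathbb E[(R_T^y)^p]<e^{-pa_yT}$ for all $y$. By Lemma 9, there is $r_0>0$ such that for all $y\in\mathcal U$ and $\rho\leqslant r_0$,

$$\mathbb E[\varrho_T(y,\rho)^p]\leqslant e^{-pa_yT}\rho^p,\qquad\mathbb E\Big[\sup_{t\leqslant T}\varrho_t(y,\rho)^p\Big]\leqslant C\rho^p.\tag{10}$$

We take $2r_0$ smaller than the injectivity radius and such that the balls $D(y,2r_0)$ are disjoint.

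For $n\in\mathbb Z_+$, let $\mathcal G_n(\rho)$ be the event that, for every $y\in\mathcal U$,

$$\forall\ t\geqslant n,\quad\varphi_{n,t}(\overline D(y,\rho))\subset D(y,r_0),\qquad\text{and}\qquad\limsup_{t\to+\infty}\frac1t\ln\sup_{x\in\overline D(y,\rho)}d(\varphi_{n,t}(x),y)\leqslant-a_y.$$

It is independent of $\mathcal F_n$, and its probability does not depend on $n$.

**Lemma 10** *For $\rho\leqslant r_0$, we have $\mathbb P[\mathcal G_0(\rho)]\geqslant1-C\rho^p$.*

**Proof**

Fix $y$ and set $\rho_0:=\rho$. Given $\rho_n$, consider the function

$$[nT,(n+1)T]\ni t\mapsto\sup\{d(\varphi_{nT,t}(x),y):x\in\overline D(y,\rho_n)\}.$$

Let $\rho_{n+1}$ be its final value and $\rho_n^*$ its maximum. By induction, $\varrho_t(y,\rho)\leqslant\rho_n^*$ on this interval.

Let $\tau:=\inf\{n:\rho_n^*\geqslant r_0\}$. The event $\{\tau\geqslant n\}$ belongs to $\mathcal F_{nT}$ and implies $\rho_n\leqslant r_0$. Iterating (10), we get

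$$\mathbb E[(\rho_n^*)^p\mathbf 1_{\{\tau\geqslant n\}}]\leqslant Ce^{-pa_ynT}\rho^p.$$

Markov's inequality and a summation over $n$ give $\mathbb P[\tau<\infty]\leqslant C\rho^p$. By the Borel–Cantelli lemma, $\limsup_n(nT)^{-1}\ln\rho_n^*\leqslant-a_y$ a.s. on $\{\tau=\infty\}$. It remains to take a union bound over $y$. ■

Fix $\rho_*<r_0$ with $\mathbb P[\mathcal G_0(\rho_*)]>0$. By the ergodic theorem, a.s. $\mathcal G_n(\rho_*)$ occurs along an infinite sequence $n_1<n_2<\cdots$. Consider the open cells

$$O_k(y):=\varphi_{n_k}^{-1}(D(y,\rho_*)).$$

On the closure of $O_k(y)$, the flow converges uniformly to $y$, at rate at least $a_y$. In particular $O_k(y)\subset O_{k'}(y)$ for all large $k'$. Conversely, any point of $\mathcal B(y)$ belongs to $O_k(y)$ for all large $k$. After extracting a subsequence, the same for all $y$, the basin $\mathcal B(y)$ is thus the increasing union of the $O_k(y)$.

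It follows that $\mathcal B(y)$ is open. Brown's theorem [3] states that an increasing union of open sets homeomorphic to $\mathbb R^m$ is homeomorphic to $\mathbb R^m$, so $\mathcal B(y)$ is a cell. Each of its compact subsets lies in some $O_k(y)$, and so converges at rate at least $a_y$. Applying this to a sequence of values of $\varepsilon$ going to zero gives the rate $\kappa(A_y)$. In the sequel we keep $\varepsilon=1/2$.

The set $\mathcal J$ is the decreasing intersection of the sets $\varphi_{n_k}^{-1}(M\setminus\bigcup_yD(y,\rho_*))$. As $m\geqslant2$, these are non-empty, compact and connected. Hence so is $\mathcal J$.

That $\mathcal J$ has zero volume follows from Fubini's theorem and the next lemma. Set $h_y(x):=\mathbb P[x\in\mathcal B(y)]$. By the Markov property,

$$\mathbb P[x\in\mathcal B(y)\,|\,\mathcal F_n]=h_y(\varphi_n(x)).\tag{11}$$

**Lemma 11** *We have $\sum_yh_y=1$. For any $y\in\mathcal U$, any $\rho>0$ and any non-empty compact set $K\subset M\setminus\mathcal U$,*

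$$\liminf_{t\to+\infty}\ \inf_{x\in K}\mathbb P[\varphi_t(x)\in D(y,\rho)]\geqslant\min_Kh_y>0,\qquad\lim_{t\to+\infty}\ \sup_{x\in M}\mathbb P[d(\varphi_t(x),\mathcal U)\geqslant\rho]=0.$$

**Proof**

Since $\mathcal B(y)$ is open, $h_y$ is lower semicontinuous by Fatou's lemma. The diffusion is elliptic on the connected set $M\setminus\mathcal U$. From any point of this set, it lies in $D(y,\rho_*)$ at time $1$ with positive probability, and $\mathcal G_1(\rho_*)$ is independent of that event. So $h_y>0$ on $M\setminus\mathcal U$, and $\min_Kh_y>0$.

As $h_y(y)=1$, the function $\sum_yh_y$ is likewise bounded away from zero on $M$. By (11) and Lévy's zero-one law, $\sum_yh_y(\varphi_n(x))$ converges a.s. to $\mathbf 1_{\{x\notin\mathcal J\}}$, which must then equal $1$. This recovers the pointwise convergence of [2].

Finally let $t_k\to+\infty$ and $x_k\to x$. On $\{x\in\mathcal B(y)\}$ we have $\varphi_{t_k}(x_k)\to y$, by locally uniform convergence. Both limits follow from Fatou's lemma and compactness. ■

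### 3.2 Proof of Theorem 2

Fix $y\in\mathcal U$ and a countable dense subset $S_0$ of $S$. Let $E$ be the event that $S_0$ meets $\mathcal B(y)$. From (11),

$$\mathbb P[E\,|\,\mathcal F_n]\geqslant\sup_{x\in S_0}h_y(\varphi_n(x)).$$

Let $c>0$ be the minimum of $h_y$ on $\{d(\cdot,\mathcal U)\geqslant\rho_*\}$.

Suppose that $S$ contains a point $x$ of $\mathcal J$. At each of the times $n_k$ we have $d(\varphi_{n_k}(x),\mathcal U)>\rho_*$, since otherwise $x$ would lie in a basin. By continuity the same inequality holds for some point of $S_0$. So $\mathbb P[E|\mathcal F_n]\geqslant c$ for infinitely many $n$. Since $\mathbb P[E|\mathcal F_n]$ converges a.s. to $\mathbf 1_E$, the event $E$ occurs a.s. on $\{S\cap\mathcal J\neq\varnothing\}$. This is the first assertion.

Apply it to all the closed balls with a rational radius and a center in a countable dense set. We get that a.s. $\mathcal J\subset\overline{\mathcal B(y)}\setminus\mathcal B(y)=\partial\mathcal B(y)$. The reverse inclusion holds because the basins are open and disjoint. ■

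To deduce Corollary 3, note that a connected set avoiding $\mathcal J$ lies in a single basin, and that a basin is contractible and contains only one global minimum.

### 3.3 The upper bounds of Theorem 4

From now on, $K:=\{d(\cdot,\mathcal U)\geqslant r_0\}$. We will use the following bound from the appendix:

$$H_t:=\sup_{x\neq x'}\frac{d(\varphi_t(x),\varphi_t(x'))}{\sqrt{d(x,x')}}\qquad\text{satisfies}\qquad\mathbb E[H_t]\leqslant Ce^{Ct}.\tag{12}$$

Let $f:=d(\cdot,\mathcal U)^p$, $X_n:=\varphi_{nT}(x)$ and $\tau:=\inf\{n\geqslant0:X_n\in K\}$. By (10), there is $\chi<1$ such that

$$\mathbb E[f(X_n)\mathbf 1_{\{\tau\geqslant n\}}]\leqslant\chi^nf(x),\qquad\text{whence}\qquad\mathbb P[\tau=n]\leqslant r_0^{-p}\chi^nf(x).$$

By Lemma 11, $b_n:=\sup_{x\in M}\mathbb E[f(\varphi_{nT}(x))]$ goes to zero. The Markov property at $\tau$ gives

$$\mathbb E[f(X_n)]\leqslant\Big(\chi^n+r_0^{-p}\sum_{k<n}\chi^kb_{n-k}\Big)f(x),$$

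and the factor in parentheses goes to zero. So there is an integer $T_1$ with $\mathbb E[f(\varphi_{T_1}(x))]\leqslant f(x)/2$ for all $x\in M$. By iteration, $\mathbb E[f(\varphi_{kT_1}(x))]\leqslant C2^{-k}$.

For a large integer $k$, take $t:=kT_1$, $\rho:=2^{-k/(2p)}$ and $\epsilon:=e^{-C_2k}$. If the constant $C_2$ is large enough, each of the three events

$$\{d(\varphi_t(x),\mathcal U)\leqslant\rho\},\qquad\{H_t\sqrt\epsilon\leqslant\rho\},\qquad\mathcal G_t(2\rho)$$

fails with probability at most $C2^{-k/2}$. This follows respectively from the previous bound, from (12) and from Lemma 10. When all three occur, $\overline D(x,\epsilon)$ is included in a basin. By monotonicity in $\epsilon$, we obtain (3) with $\alpha:=\ln2/(2C_2)$.

Integrate (3) in $x$ and apply the Borel–Cantelli lemma. Almost surely, for large $k$, the $2^{-k}$-neighborhood of $\mathcal J$ has volume at most $k^22^{-\alpha k}$. Hence $\overline{\dim}_B\,\mathcal J\leqslant m-\alpha$. ■

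### 3.4 The lower bound of Theorem 4

Assume $N\geqslant3$. A path joining two wells must cross $K$. With a probability bounded below, the crossing point falls into a third well, and one crossing is turned into two. This branching builds a Cantor set inside $\mathcal J$. Some care is needed, because all the branches share the same noise, and because whether a point stays in its well depends on the future.

**Lemma 12** *There is $\alpha'>0$ with the following property. For any deterministic Lipschitz path $g:[0,1]\to M$, a.s. on the event that $g(0)$ and $g(1)$ lie in distinct basins, we have $\dim_Hg^{-1}(\mathcal J)\geqslant\alpha'$.*

**Proof**

We choose the constants in the following order:

- $q:=\frac12\min_y\min_Kh_y>0$;
- $\eta\in(0,q/4]$ such that $-\eta\ln\eta-(1-\eta)\ln(1-\eta)\leqslant q^2/4$;
- $\rho<r_0$ such that $\mathbb P[\mathcal G_0(\rho)]>1-\eta$, by Lemma 10;
- an integer $T_2\geqslant1$ such that $\mathbb P[\varphi_{T_2}(x)\in D(y,\rho)]\geqslant q$ for all $x\in K$ and $y\in\mathcal U$, by Lemma 11.

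By a countable union, we may fix $y\neq y'$ in $\mathcal U$ and $n_0\in\mathbb Z_+$, set $t_n:=(n_0+n)T_2$, and prove the conclusion on the event

$$E:=\{g(0)\in\mathcal B(y),\ g(1)\in\mathcal B(y')\}\cap\{\forall\,t\geqslant t_0,\ \varphi_t(g(0))\in D(y,r_0),\ \varphi_t(g(1))\in D(y',r_0)\}.$$

*Step 1: an adapted construction.* To two deterministic sequences $s=(s_n)_{n\geqslant1}$ and $w=(w_n)_{n\geqslant1}$ of zeros and ones, we associate nested closed intervals $I_n(s,w)$. The two ends of each interval carry distinct labels from $\mathcal U$. Start with $I_0:=[0,1]$, labelled by $y$ and $y'$. Stage $n\geqslant1$ is as follows.

If $\varphi_{t_{n-1}}(g(I_{n-1}))$ misses $K$, declare the stage a success and set $I_n:=I_{n-1}$.

Otherwise, let $\zeta$ be the smallest point of $I_{n-1}$ with $\varphi_{t_{n-1}}(g(\zeta))\in K$. Let $y''$ be the first element of $\mathcal U$, for some fixed order, which differs from the two labels. The stage is a success if $\varphi_{t_n}(g(\zeta))\in D(y'',\rho)$. If it is a success and $s_n=1$, *cut* $I_{n-1}$ at $\zeta$, give $\zeta$ the label $y''$, and let $I_n$ be the left or the right part according to $w_n$. In the other cases, set $I_n:=I_{n-1}$.

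The first $n$ stages are $\mathcal F_{t_n}$-measurable and involve only the first $n$ terms of $s$ and $w$. Given $\mathcal F_{t_{n-1}}$, stage $n$ is a success with probability at least $q$. By the Azuma–Hoeffding inequality [7], the probability of fewer than $qn/2$ successes in the first $n$ stages is at most $e^{-q^2n/2}$.

By the choice of $\eta$, there are at most $e^{q^2n/4}$ words $(s_1,\dots,s_n)$ with at most $\eta n$ zeros. Let $\pi$ be the law of a sequence of fair coin tosses. A union bound, the Borel–Cantelli lemma and Fubini's theorem give:

> $(*)$ Almost surely, for $\pi$-almost every $w$ and all $n$ large enough, every $s$ with at most $\eta n$ zeros among its first $n$ terms has at least $qn/2$ successes in the first $n$ stages.

*Step 2: an anticipating choice of $s$.* Since $(*)$ holds for all $s$ simultaneously, we may now take $s_n:=\mathbf 1_{\mathcal G_{t_n}(\rho)}$. By the ergodic theorem, a.s. for large $n$ this sequence has at most $\eta n$ zeros among its first $n$ terms. Fix a typical realization of the noise in $E$, and write $I_n(w):=I_n(s,w)$.

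Cuts only take place when $\mathcal G_{t_n}(\rho)$ occurs. By induction, if an end $\zeta$ of $I_n(w)$ has the label $z$, then

$$g(\zeta)\in\mathcal B(z)\qquad\text{and}\qquad\forall\ t\geqslant t_n,\quad\varphi_t(g(\zeta))\in D(z,r_0).\tag{13}$$

The two labels being distinct, the connected set $\varphi_{t_n}(g(I_n(w)))$ meets $K$, and only interior points of $I_n(w)$ are sent into $K$. So every success with $s_n=1$ is a cut at an interior point. By $(*)$, there are an integer $n_1$ and a set $\mathcal W$ with $\pi(\mathcal W)>0$ such that, for $w\in\mathcal W$ and $n\geqslant n_1$, the first $n$ stages contain at least $qn/2-\eta n\geqslant qn/4$ cuts.

As $w$ varies, the intervals $I_n(w)$ form a finite subdivision of $[0,1]$. Each cut halves the $\pi$-probability of the current interval. Thus for $n\geqslant n_1$ and any interval $I$ of this subdivision,

$$\pi\{w\in\mathcal W:I_n(w)=I\}\leqslant2^{-qn/4}.\tag{14}$$

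By (13), the images of the two ends of $I$ under $\varphi_{t_n}\circ g$ are at distance at least $r_0$. So $H_{t_n}^2\,\mathrm{Lip}(g)\,|I|\geqslant r_0^2$. From (12) and the Borel–Cantelli lemma, there is a constant $C_3$, depending neither on $g$ nor on $n_0$, such that for large $n$ all the intervals of the subdivision satisfy

$$|I|\geqslant e^{-C_3n}.\tag{15}$$

*Step 3: a mass distribution.* For any $\ell>0$, (14) shows that $\pi\{w\in\mathcal W:|I_n(w)|\geqslant\ell\}\leqslant\ell^{-1}2^{-qn/4}$. So for $\pi$-almost every $w\in\mathcal W$, the intervals $I_n(w)$ shrink to a point $\zeta(w)$. By (13), no neighborhood of $g(\zeta(w))$ lies in a single basin, and therefore $g(\zeta(w))\in\mathcal J$.

Let $\mu$ be the image under $\zeta(\cdot)$ of the restriction of $\pi$ to $\mathcal W$. It is a non-zero measure carried by $g^{-1}(\mathcal J)$. By (15), for large $n$, a set of diameter less than $e^{-C_3n}$ meets at most two intervals of the $n$-th subdivision. By (14), its mass is at most $2\cdot2^{-qn/4}$. The mass distribution principle gives the result, with $\alpha':=q\ln2/(4C_3)$. ■

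We can now conclude. Fix a finite atlas of $M$, and consider the countable family of the non-degenerate parallelepipeds with rational vertices contained in its charts. Parametrize each of them affinely by $\Phi:[0,1]\times[0,1]^{m-1}\to M$. The construction of Lemma 12, applied to $g=\Phi(\cdot,v)$, is jointly measurable in $v$ and in the noise. By Fubini's theorem, a.s. the conclusion of the lemma holds for every $\Phi$ and almost every $v$.

Let $O$ be an open set meeting $\mathcal J$. By Theorem 2, it contains a convex coordinate neighborhood which meets two basins. As the basins are open, one of our parallelepipeds lies in $O$ and has its faces $\Phi(0,\cdot)$ and $\Phi(1,\cdot)$ inside distinct basins. Set $F:=\Phi^{-1}(\mathcal J)$. For $0<b<\alpha'$, almost every slice $F_v:=\{\zeta:(\zeta,v)\in F\}$ has infinite Hausdorff measure $\mathcal H^b$. The slicing inequality [12, Theorem 7.7],

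$$\int^*\mathcal H^b(F_v)\,dv\leqslant C\,\mathcal H^{m-1+b}(F),$$

then gives $\dim_HF\geqslant m-1+b$. Since $\Phi$ is bi-Lipschitz, letting $b$ increase to $\alpha'$ ends the proof of Theorem 4. ■

## A Facts about the flows

We use the following classical results, for which we refer to Kunita [10, Sections 1.4, 4.5 and 4.6].

**(a)** An Itô equation on a Euclidean space with globally Lipschitz coefficients generates a flow of homeomorphisms $(F_t)_{t\geqslant0}$, jointly continuous in time and space. For $k\geqslant2$,

$$\mathbb E\|F_t(x)-F_t(x')\|^k\leqslant e^{C_kt}\|x-x'\|^k,\qquad\mathbb E\sup_{t\leqslant T}\|F_t(x)-F_t(x')\|^k\leqslant C_{k,T}\|x-x'\|^k,$$

where the constants depend on the coefficients only through their Lipschitz constants.

**(b)** (Kolmogorov's criterion.) Let $F$ be a continuous random field with values in a separable Banach space, indexed by a ball of $\mathbb R^m$ or by $M$. Suppose that $\mathbb E\|F(x)-F(x')\|^k\leqslant L\,d(x,x')^k$ for some $k>2m$. Then the $k$-th moment of its $1/2$-Hölder seminorm is at most $CL$.

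**(c)** If the coefficients are smooth with bounded derivatives of all orders, the flow consists of diffeomorphisms and its differential solves the linearized equation. At any fixed time, its $\mathcal C^2$ norm on a compact set has moments of all orders.

In Section 2, (c) is applied to the equation of $(\theta,\ln r)$, after extending its coefficients to smooth compactly supported functions of $\theta\in\mathbb R^m$.

To construct $\varphi$, embed $M$ isometrically in a Euclidean space by a map $\iota$. The Itô form of (1) has the drift $\sigma_0:=L_\beta\iota$ and the diffusion coefficients $\sigma_i:=\sqrt{2U}\,V_i\iota$, for $1\leqslant i\leqslant l$. They vanish on $\mathcal U$, and they are Lipschitz on $M$ because $\sqrt U$ is [13, Remark 4]. Extend them to globally Lipschitz maps and apply (a).

The points of $\mathcal U$ are fixed, so by injectivity no other point reaches them in finite time. Until it reaches $\mathcal U$, a solution started in $M\setminus\mathcal U$ coincides with that of the smooth equation (1) on $M\setminus\mathcal U$. The flow therefore maps $M$ into $M$, and it is onto by invariance of domain. The bound (12) follows from (a) and (b), since $d$ is equivalent to the Euclidean distance on $M$.

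**Proof of Lemma 9**

Place the origin at $y$. For $z$ in the closed unit ball of $T_yM$, set $Z^\rho_t(z):=\rho^{-1}\varphi_t(\exp_y(\rho z))$. This process solves the equation with coefficients $\sigma_i^\rho:=\rho^{-1}\sigma_i(\rho\,\cdot)$, which vanish at $0$ and have Lipschitz constants independent of $\rho$.

For $v\in T_yM$ we have $\exp_y(\rho v)=\rho v+O(\rho^2)$. So as $\rho\to0_+$, we get $Z^\rho_0(z)\to z$ and

$$\sigma_0^\rho(v)\to\sigma_0^0(v):=-\beta A_yv,\qquad\sigma_i^\rho(v)\to\sigma_i^0(v):=\sqrt{\langle A_yv,v\rangle}\,V_i(y)\quad(1\leqslant i\leqslant l).$$

These limits are the coefficients of (4), driven by $W=\sum_iV_i(y)B_i$. This is a standard Brownian motion on $T_yM$, because $\sum_iV_i^2=\Delta$. Gronwall's lemma gives

$$\mathbb E\|Z_T^\rho(z)-\psi_T(z)\|^2\leqslant C\|Z_0^\rho(z)-z\|^2+C\sum_{i=0}^l\mathbb E\int_0^T\|(\sigma_i^\rho-\sigma_i^0)(\psi_t(z))\|^2dt,$$

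and the right-hand side goes to zero by dominated convergence.

By (a) and (b), the $1/2$-Hölder seminorms of $z\mapsto(Z_t^\rho(z))_{t\leqslant T}$ and of $z\mapsto(\psi_t(z))_{t\leqslant T}$ are bounded in $L^1$, uniformly in small $\rho$. Using a finite net of the unit ball, we deduce that $\sup_z\|Z_T^\rho(z)-\psi_T(z)\|\to0$ in $L^1$. Since $Z^\rho_t(0)=0$, we also get that $\mathbb E[\sup_{t\leqslant T}\sup_z\|Z^\rho_t(z)\|]$ remains bounded.

This is the lemma with the Euclidean distance in place of $d$. It transfers to $d$, because $d(x,y)/\|x-y\|$ is bounded on $M\setminus\{y\}$ and goes to $1$ as $x\to y$. ■
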